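# Truncated Dynamic Programming in Linear MDPs With Perturbed Rewards: Error Damping and a Near-Minimax Planning Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far an agent should plan when its model has an error $\varepsilon$ per step and its learned terminal value has an error $\delta$. We consider undiscounted Markov Decision Processes (MDP) of horizon $T$ that are finite or have linear dynamics. The stage rewards contain an independent Gaussian component of size $\sigma$ in every feature direction. The planner's error at a stage lies in the feature span and depends only on the perturbations of later stages. No mixing or controllability is assumed.

We prove that planning $H$ steps ahead, with a new plan every $\Theta(H)$ steps, has expected loss $\tilde O\big(T(\delta+\varepsilon H)^2/(\sigma H^{3/2})\big)$. The constant is polynomial in the dimension and conditioning of the features. When these two quantities are fixed, $\varepsilon\le\delta$ and $T>\lceil\delta/\varepsilon\rceil$, truncating at $H=\lceil\delta/\varepsilon\rceil$ is minimax optimal among all controllers up to a logarithm. The minimax rate is $T\varepsilon\min\{1,\sqrt{\delta\varepsilon}/\sigma\}$.

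## 1 Introduction

Truncated Approximate Dynamic Programming (TADP) controls a task of horizon $T$ by planning $H\ll T$ steps ahead (Farahmand et al. 2016). Each plan ends with a terminal value that was learned from other tasks of the same distribution. The central design question is the choice of $H$.

The theory and the experiments of that paper give different answers. Its error bound has order $T(\delta+\varepsilon H)$, where $\delta$ is the terminal error and $\varepsilon$ collects the modeling and approximation errors of one backup. For fixed $\delta$, this favours $H=1$. In its experiments on random tasks, a longer lookahead helps when the model is exact, and an intermediate horizon is best when the model is moderately wrong.

Following each plan for $\Theta(H)$ steps improves the worst-case bound to order $T(\delta/H+\varepsilon)$, cf. (Efroni, Ghavamzadeh, and Mannor 2020). This bound favours $H=T$, and it suggests that a learned value is of no use to a planner that can afford the full horizon. Analyses in which distant errors count for less than nearby ones rely on discounting, ergodicity or controllability (Alden and Smith 1992; Lin et al. 2021; Zhang, Nakahira, and Qu 2025).

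We show that variability of the task is enough to damp distant errors. Suppose that the dynamics are linear in $d$ features, as they are in every finite MDP, and that each stage reward has an independent Gaussian component in these features. Suppose also that the planner's errors lie in the feature span and depend only on later perturbations. We prove the following, with constants polynomial in the dimension and conditioning of the features.

- An error made $k$ steps ahead is damped by $k^{-1/4}$, and the expected loss of a decision is quadratic in the damped total, up to a logarithm. At any fixed state, a TADP decision loses $\tilde O\big((\delta+\varepsilon H)^2/(\sigma\sqrt H)\big)$.
- If a plan is followed for $\Theta(H)$ steps, the same bound holds for all of these steps together.
- For fixed dimension and conditioning, $\varepsilon\le\delta$ and $T>\lceil\delta/\varepsilon\rceil$, no controller improves on truncation at $\lceil\delta/\varepsilon\rceil$ in the minimax sense by more than a logarithm.

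Section 2 gives the setting, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 Truncated Dynamic Programming With Perturbed Rewards

Consider an MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, and stages $s=1,\dots,T$ with kernels $\mathcal P_s$ and rewards $r_s$. All functions on $\mathcal X$ and $\mathcal X\times\mathcal A$ are bounded and measurable. The optimal values satisfy $V^*_{T+1}=0$, $Q^*_s=r_s+\mathcal P_sV^*_{s+1}$ and $V^*_s=\max_aQ^*_s(\cdot,a)$.

**Assumption 1 (Linear dynamics).** *There are features $\phi_s:\mathcal X\times\mathcal A\to\mathbb R^d$ and linear maps $M_s$ such that $\mathcal P_sV=\langle\phi_s,M_sV\rangle$ for every $V$. Writing $|u|_s\triangleq\sup_{x,a}|\langle\phi_s(x,a),u\rangle|$, we have $\|u\|_2\le R|u|_s$ for all $u\in\mathbb R^d$.*

These are the dynamics of a linear MDP (Jin et al. 2020). Every finite MDP qualifies, with indicator features, $d=|\mathcal X||\mathcal A|$ and $R=\sqrt d$. It may be deterministic, periodic or disconnected.

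**Assumption 2 (Perturbed task).** *We have $r_s=r^0_s+\sigma\langle\phi_s,\xi_s\rangle$, where the base rewards $r^0_s$ are arbitrary, $\sigma>0$, and $\xi_1,\dots,\xi_T$ are independent $N(0,I_d)$ vectors.*

The task $\xi$ is drawn once, before control starts, and $V^*$ refers to the realized task. The initial state $X_1$ is independent of $\xi$. We write $\kappa\triangleq\sigma/R$.

The planner has a model $(\hat r_s,\hat{\mathcal P}_s)$ and task-dependent terminal values $\bar V_s$, with $\bar V_{T+1}=0$.

> **Algorithm 1** TADP with lookahead $H$ and stride $m$
>
> **for** $t=1,\,1+m,\,1+2m,\dots$ while $t\le T$ **do**
> 1. Set $\tau\leftarrow\min\{t+H,T+1\}$ and $\hat V_\tau\leftarrow\bar V_\tau$.
> 2. For $s=\tau-1,\dots,t$, set $\hat Q_s\leftarrow\hat r_s+\hat{\mathcal P}_s\hat V_{s+1}$ and $\hat V_s\leftarrow\mathrm{APPROX}(\max_a\hat Q_s(\cdot,a))$.
> 3. For $s=t,\dots,\min\{t+m-1,T\}$, play $A_s\in\operatorname{argmax}_a\hat Q_s(X_s,a)$.

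We call a stride *admissible* if it is a power of two with $2m-1\le H$. The loss of a controller is

$$\mathcal L\triangleq\mathbb E\Big[V_1^*(X_1)-\sum_{s=1}^Tr_s(X_s,A_s)\Big]=\mathbb E\sum_{s=1}^T\big(V_s^*(X_s)-Q^*_s(X_s,A_s)\big).$$

The algorithm is not new. Stride $m=1$ is TADP. Following a plan for part of its length is used in committed horizon control (Chen et al. 2016), and following all of it is used by (Efroni, Ghavamzadeh, and Mannor 2020). Our contribution is the analysis.

## 3 Theoretical Analysis

In a given plan, let $U_s=\max_a\hat Q_s(\cdot,a)$ for $s<\tau$ and let $U_\tau=\bar V_\tau$. The *backup error* is

$$E_s\triangleq\hat Q_s-r_s-\mathcal P_sU_{s+1}=(\hat r_s-r_s)+(\hat{\mathcal P}_s-\mathcal P_s)\hat V_{s+1}+\mathcal P_s(\hat V_{s+1}-U_{s+1}).$$

It contains the modeling and approximation errors. The remaining source of error is $\bar V_\tau-V^*_\tau$. Let $\omega$, independent of $\xi$, denote the training data and the planner's randomness.

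**Assumption 3 (Errors).** *In every plan, $E_s$ lies in the span of the features $\phi_s$ and is determined by $(\xi_{s+1},\dots,\xi_T,\omega)$. The terminal value $\bar V_\tau$ is determined by $(\xi_\tau,\dots,\xi_T,\omega)$.*

The span condition is automatic with indicator features. The dependence condition holds when the model bias does not depend on the perturbation, and both APPROX and the regression estimator see only the remaining part of the task. The errors may be biased, correlated across stages, and discontinuous in the task.

Adding a constant to a value function changes no decision. We therefore measure errors in the seminorm $\|f\|_{\rm sp}\triangleq\inf_{b\in\mathbb R}\|f-b\|_\infty$.

**Definition 1.** *The planner is $(\delta,\varepsilon)$-accurate if $\mathbb E\|\bar V_\tau-V^*_\tau\|_{\rm sp}^2\le\delta^2$ and $\mathbb E\|E_s\|^2_{\rm sp}\le\varepsilon^2$ for every plan and stage.*

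**Definition 2.** *For $\ell\ge1$ and $\Delta>0$, let*

$$\psi(\ell,\Delta)\triangleq\frac{\Delta^2}{\kappa\sqrt\ell}\log\Big(e+\frac{\kappa\sqrt\ell}{\Delta}\Big),\qquad\psi(\ell,0)\triangleq0 .$$

Throughout, $c$ denotes a positive universal constant that may change from line to line. Our main result is the following.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, the planner is $(\delta,\varepsilon)$-accurate, and $m$ is admissible. Let $\Delta=\delta+\varepsilon H$. Then Algorithm 1 satisfies*

$$\mathcal L\le\Big\lceil\frac Tm\Big\rceil\min\big\{2\Delta,\;c\,d^2\,\psi(H,\Delta)\big\}.\tag{1}$$

*Moreover, for every planning time $t$ and every fixed state $x$, the greedy action $\hat a$ of $\hat Q_t(x,\cdot)$ satisfies*

$$\mathbb E\big[V_t^*(x)-Q_t^*(x,\hat a)\big]\le c\min\{|\mathcal A|,d\}\,\psi(H,\Delta).\tag{2}$$

With $H\le T$ and the largest admissible stride, the second bound in (1) has order

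$$\frac{T}{\sigma}\Big(\frac{\delta^2}{H^{3/2}}+\varepsilon^2\sqrt H\Big),$$

up to the logarithm and the factor $d^2R$. The first term is linear in the mean squared error of the terminal value. Multiplying $H$ by four reduces it as much as dividing that error by eight. The second term increases with $H$, and the two terms balance at $H=\delta/\varepsilon$.

Classical error propagation bounds are linear in the errors and need no perturbation (Munos 2007; Farahmand et al. 2016). They use weighted $L_p$ norms and concentrability coefficients, whereas we use a supremum over states and an average over tasks. The closest depth-dependent bound that we know of is due to (Zhang, Nakahira, and Qu 2025). It damps errors geometrically under an ergodicity condition, which Theorem 1 does not require. A benefit of short effective horizons under model or approximation error was shown for discounted MDPs by (Petrik and Scherrer 2009; Jiang et al. 2015).

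For $H=1$, the quadratic rate in (2) is an instance of the action-gap phenomenon (Farahmand 2011) and of isolation by random perturbation (Mulmuley, Vazirani, and Vazirani 1987; Beier and Vöcking 2006). Cost perturbations were used to obtain finite solution horizons by (Ryan, Bean, and Smith 1992). Random forcing is also known to make optimal trajectories forget their boundary data in the Burgers equation (E et al. 2000).

The proof has four steps. We first bound an expected curvature by Gaussian integration by parts. We then relate curvature to the set of near-optimal policies. These two facts let us compare plans that differ by distant errors. Finally, we apply the comparison at all dyadic scales.

### Notation for one plan

Fix a plan made at time $t$. Define $u_s\in\mathbb R^d$ by $\langle\phi_s,u_s\rangle=E_s$ for $t\le s<\tau$. Add $M_{\tau-1}(\bar V_\tau-V^*_\tau)$ to $u_{\tau-1}$, and put $u_s=0$ for $s\ge\tau$.

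Constants lie in the feature span because $\mathcal P_s1=1$. After subtracting constants, which changes no action, we may assume that $|u_s|_s=\|\langle\phi_s,u_s\rangle\|_{\rm sp}$. Each $u_s$ is determined by $(\xi_{s+1},\dots,\xi_T,\omega)$. The numbers $\varepsilon_s\triangleq(\mathbb E|u_s|_s^2)^{1/2}$ are at most $\varepsilon$, except that $\varepsilon_{t+H-1}\le\varepsilon+\delta$.

For $t\le k\le T+1$, keep only the errors made at stages $k$ and later:

$$Q^k_s=r_s+\mathcal P_sV^k_{s+1}+\mathbb I\{s\ge k\}\langle\phi_s,u_s\rangle,\qquad V^k_s=\max_aQ^k_s(\cdot,a),\qquad V^k_{T+1}=0 .$$

Let $g^k_s\triangleq V^k_s-Q^k_s\ge0$. Then $g_s^{T+1}$ is the true suboptimality gap, and $g^s_s$ vanishes at the action that the plan selects. We can write $Q^k_s=r_s^0+\langle\phi_s,w^k_s\rangle$, where

$$w_s^k=\sigma\xi_s+\mathbb I\{s\ge k\}u_s+M_sV^k_{s+1}.\tag{3}$$

In order to differentiate, we replace the maximum by a softmax with temperature $\eta>0$. Put $\Psi_T=0$ and, for $s<T$,

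$$\Psi_s(w)\triangleq M_s\Big[\eta\log\sum_a\exp\frac{r^0_{s+1}(\cdot,a)+\langle\phi_{s+1}(\cdot,a),w\rangle}{\eta}\Big].$$

These maps are smooth, with bounded first and second derivatives. They satisfy $|\Psi_s(w)-\Psi_s(w')|_s\le|w-w'|_{s+1}$, as do the corresponding maps with the exact maximum.

### Step 1: Distant errors meet little curvature

The next proof trades a perturbation at the last stage for a small drift in the noise of all stages. This is the device behind the derivative formula of (Bismut 1984; Elworthy and Li 1994). Here, convexity of the backup gives all second-order terms the same sign.

**Lemma 1.** *Fix stages $j\le k$, vectors $\alpha,u\in\mathbb R^d$ and $\lambda\in\mathbb R$. Let*

$$w_k=\sigma\xi_k+\alpha+\lambda u,\qquad w_s=\sigma\xi_s+\Psi_s(w_{s+1})\quad(j\le s<k),\qquad v_s=\partial_\lambda w_s .$$

*Let $G:\mathbb R^d\to\mathbb R$ be convex and $C^2$, with a bounded Hessian and with gradients in the closed convex hull of the range of $\phi_j$. Then*

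$$\mathbb E\big[v_j^\top\nabla^2G(w_j)v_j\big]\le\frac{|u|_k^2}{\kappa\sqrt{k-j+1}} .$$

*Proof.* Let $\pi_s(\cdot|x)$ be the softmax policy of $r_s^0+\langle\phi_s,w_s\rangle$, and put

$$e_s(x)=\sum_a\pi_s(a|x)\langle\phi_s(x,a),v_s\rangle .$$

Then $v_k=u$ and $\langle\phi_s,v_s\rangle=\mathcal P_se_{s+1}$ for $s<k$. Hence $|v_s|_s\le|u|_k$ and $\|v_s\|_2\le R|u|_k$. Also, $v_s$ depends only on $\xi_{s+1},\dots,\xi_k$.

Consider the derivative $D=\sigma^{-1}\sum_{s=j}^k\langle v_s,\nabla_{\xi_s}\rangle$. We have $Dw_k=v_k$, $Dw_s=v_s+\Psi_s'(w_{s+1})Dw_{s+1}$, and $\Psi_s'(w_{s+1})v_{s+1}=v_s$. Backward induction gives

$$Dw_s=(k-s+1)v_s .$$

We claim that $\langle\phi_s,Dv_s\rangle\ge0$ everywhere. This holds for $s=k$ because $Dv_k=0$. If it holds for $s$, then

$$De_s(x)=\frac{k-s+1}{\eta}\operatorname{Var}_{a\sim\pi_s(\cdot|x)}\langle\phi_s(x,a),v_s\rangle+\sum_a\pi_s(a|x)\langle\phi_s(x,a),Dv_s\rangle\ge0 .$$

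Thus $\langle\phi_{s-1},Dv_{s-1}\rangle=\mathcal P_{s-1}De_s\ge0$, which proves the claim.

Let $F=\langle\nabla G(w_j),v_j\rangle$ and $N=k-j+1$. The condition on $\nabla G$ gives $|F|\le|u|_k$. Together with the claim, it also gives

$$DF=N\,v_j^\top\nabla^2G(w_j)v_j+\langle\nabla G(w_j),Dv_j\rangle\ge N\,v_j^\top\nabla^2G(w_j)v_j .$$

The function $F$ has bounded derivatives in $\xi$, and $v_s$ does not depend on $\xi_s$. Gaussian integration by parts therefore yields

$$\mathbb E[DF]=\sigma^{-1}\,\mathbb E\Big[F\sum_{s=j}^k\langle v_s,\xi_s\rangle\Big].$$

The summands are martingale differences in backward time, so the sum has second moment at most $NR^2|u|_k^2$. By Cauchy–Schwarz, $\mathbb E[DF]\le\sqrt N|u|_k^2/\kappa$. Dividing by $N$ completes the proof. ∎

### Step 2: Curvature controls near-optimal policies

Let $\mathcal K\subset\mathbb R\times\mathbb R^d$ be a compact convex set of dimension $n\ge1$, with points $z=(\rho,f)$. Define

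$$\Gamma_w(z)\triangleq\max_{(\rho',f')\in\mathcal K}\{\rho'+\langle f',w\rangle\}-\rho-\langle f,w\rangle .$$

For $y>0$ and $\beta=(n+1)/y$, let

$$G_y(w)\triangleq\beta^{-1}\log\int_{\mathcal K}e^{\beta(\rho+\langle f,w\rangle)}\,\mathrm dz,$$

where $\mathrm dz$ is the volume on the affine hull of $\mathcal K$. This is the log-partition function underlying the entropic barrier (Bubeck and Eldan 2015). The next lemma is a version of the standard relation between its Hessian and the level sets of the objective.

**Lemma 2.** *If $z_1,z_2\in\mathcal K$ satisfy $\Gamma_w(z_i)\le y$, then for all $v$,*

$$\langle f_1-f_2,v\rangle^2\le30(n+1)\,y\;v^\top\nabla^2G_y(w)v .$$

*Proof.* Let $Y$ have density $p\propto e^{-\beta\Gamma_w}$ on $\mathcal K$. Let $L(z)$ be $\langle f,v\rangle$ minus its mean under $p$. Then $v^\top\nabla^2G_y(w)v=\beta\,\mathbb EL(Y)^2$.

The map $z\mapsto(nz+z_i)/(n+1)$ sends $\mathcal K$ into itself and increases $\Gamma_w$ by at most $1/\beta$. It shrinks volume by the factor $(1+1/n)^n\le e$. The image $Y_i$ of $Y$ therefore has density at most $e^2p$. Consequently

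$$\Big(\frac{L(z_i)}{n+1}\Big)^2=(\mathbb EL(Y_i))^2\le e^2\,\mathbb EL(Y)^2 .$$

Hence $(L(z_1)-L(z_2))^2\le4e^2(n+1)^2\,\mathbb EL(Y)^2$. The lemma follows since $4e^2<30$. ∎

### Step 3: Comparing two plans

Suboptimality does not obey a triangle inequality across plans. The next lemma supplies a substitute that holds for all policies at once.

Let $I=\{i,\dots,j\}$ with $t\le i\le j\le T$, and let $j\le p\le q\le T+1$. Define

$$Z(x)\triangleq\max_\pi\;\mathbb E_\pi\Big[\sum_{s\in I}\big(g^q_s-\tfrac43g^p_s\big)(X_s,A_s)\,\Big|\,X_i=x\Big].$$

Here the expectation is over transitions only, with $\xi$ and $\omega$ fixed. As the value of a finite-horizon MDP, $Z$ is jointly measurable in $(x,\xi,\omega)$. It is nonnegative, because $\pi$ may be greedy for $Q^p$.

**Lemma 3.** *Suppose that $\ell\ge1$ and $B\ge0$ satisfy*

$$\sum_{k=p}^{q-1}\varepsilon_k\le B,\qquad\sum_{k=p}^{q-1}\frac{\varepsilon_k}{(k-j+1)^{1/4}}\le\frac{2B}{\ell^{1/4}} .$$

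*Then $\mathbb EZ(x)\le c\,d\,\psi(\ell,B)$ for every $x$. If $i=j$, the factor $d$ can be replaced by $\min\{|\mathcal A|,d\}$.*

*Proof.* If $B=0$, then $Z=0$ almost surely, so let $B>0$. Condition on $\xi_1,\dots,\xi_{j-1}$. This does not affect the law of the later noise or of the errors $u_k$ with $k\ge j$.

Associate with a policy $\pi$, started at $X_i=x$, the point

$$z(\pi)=\Big(\mathbb E_\pi\Big[\sum_{s=i}^{j-1}r_s(X_s,A_s)+r^0_j(X_j,A_j)\Big],\ \mathbb E_\pi\phi_j(X_j,A_j)\Big).$$

Let $\mathcal K$ be the closed convex hull of these points. Its dimension $n$ is at most $d+1$, and is at most $|\mathcal A|-1$ when $i=j$. For $k\ge j$, the recursion for $Q^k$ has no errors before stage $j$. Telescoping then gives

$$\mathbb E_\pi\sum_{s\in I}g_s^k(X_s,A_s)=\Gamma_{w_j^k}(z(\pi)).\tag{4}$$

If $n=0$, this shows that $Z(x)=0$. Assume that $n\ge1$.

*One level of suboptimality.* For $y>0$, let $\mathcal E_y$ be the event that some $z\in\mathcal K$ has

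$$\Gamma_{w^q_j}(z)\ge y\qquad\text{and}\qquad\Gamma_{w^p_j}(z)\le\tfrac78y .$$

Choose $\eta$ with $2T\eta\log|\mathcal A|\le y/32$. Let $\tilde w^k_s$ solve (3) with $\Psi_s(\tilde w^k_{s+1})$ in place of $M_sV^k_{s+1}$, keeping the same random vectors $u_s$. Then $|\tilde w_j^k-w_j^k|_j\le T\eta\log|\mathcal A|$. Note also that $|\Gamma_w-\Gamma_{w'}|\le2|w-w'|_j$ on $\mathcal K$.

Join $\tilde w_j^q$ to $\tilde w_j^p$ by a path with one piece for each $k=q-1,\dots,p$. On piece $k$, the errors at later stages are present, those at earlier stages are absent, and the error at stage $k$ is $\lambda u_k$ for $\lambda\in[0,1]$. Let $w$ be the resulting vector at stage $j$, and let $\dot w=\partial_\lambda w$. Define

$$\Lambda\triangleq\sum_{k=p}^{q-1}\int_0^1\big(\dot w^\top\nabla^2G_y(w)\dot w\big)^{1/2}\mathrm d\lambda .$$

The gradient of $G_y$ is an average of second coordinates of points of $\mathcal K$, so it lies in the closed convex hull of the range of $\phi_j$. Conditionally on $(\xi_{k+1},\dots,\xi_T,\omega)$, piece $k$ is therefore covered by Lemma 1. By Minkowski's inequality,

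$$\mathbb E\Lambda^2\le\frac1\kappa\Big(\sum_{k=p}^{q-1}\frac{\varepsilon_k}{(k-j+1)^{1/4}}\Big)^2\le4y_0,\qquad y_0\triangleq\frac{B^2}{\kappa\sqrt\ell}.$$

On $\mathcal E_y$, fix a witness $z=(\rho,f)$. Along the path, the Lipschitz function $\min\{\Gamma_w(z),y\}$ goes from at least $31y/32$ to at most $29y/32$. Almost everywhere, the derivative of $\Gamma_w(z)$ is $\langle f^*-f,\dot w\rangle$, where $(\rho^*,f^*)$ is a maximizer at $w$. Lemma 2 bounds this derivative whenever $\Gamma_w(z)\le y$. Hence, on $\mathcal E_y$,

$$y/16\le\sqrt{30(n+1)y}\;\Lambda .$$

Markov's inequality now gives $\mathbb P(\mathcal E_y)\le c(n+1)y_0/y$.

*All levels.* Suppose that $Z(x)>y$. By (4), some $z$ has $\Gamma_{w_j^q}(z)>y+\frac43\Gamma_{w_j^p}(z)$. Choose $y'\in\{y,\frac76y,(\frac76)^2y,\dots\}$ with $y'\le\Gamma_{w^q_j}(z)<\frac76y'$. Then $\Gamma_{w^p_j}(z)<\frac78y'$, so $\mathcal E_{y'}$ occurs. Summing over $y'$ gives

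$$\mathbb P(Z(x)>y)\le c(n+1)y_0/y .$$

We also have $Z(x)\le2|w_j^q-w^p_j|_j\le2\sum_{k=p}^{q-1}|u_k|_k$, so $\mathbb P(Z(x)>y)\le4B^2/y^2$.

Integrate the tail probability, using the bound $1$ below $y_0$, the first bound up to $y_1=y_0+\kappa\sqrt\ell$, and the second bound above $y_1$. This yields

$$\mathbb EZ(x)\le y_0+c(n+1)\,y_0\log\Big(1+\frac{\kappa^2\ell}{B^2}\Big)+4y_0\le c(n+1)\psi(\ell,B).\qquad∎$$

### Step 4: Proof of Theorem 1

*The linear bound.* The greedy policy of $Q^t$ is optimal for the rewards $r_s+\langle\phi_s,u_s\rangle$. Its true suboptimality from any state at time $t$ is thus at most $2\sum_s|u_s|_s$. That suboptimality is a sum of nonnegative gaps, and it includes the gaps of the executed steps. So each plan contributes at most $2\Delta$ to $\mathcal L$.

*The state distribution.* The state $X_i$ visited by the algorithm depends on $\xi$, so Lemma 3 needs a change of measure. For $i\ge2$, choose $d$ pairs $(x_l,a_l)$ whose vectors $\phi_{i-1}(x_l,a_l)$ have an absolute determinant at least half the supremum over all choices. The supremum is positive by Assumption 1.

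By Cramer's rule, every $\phi_{i-1}(x,a)$ is a combination of these vectors with coefficients in $[-2,2]$. They form a barycentric spanner (Awerbuch and Kleinberg 2004). Since $Z\ge0$, we get $\mathcal P_{i-1}Z\le2\sum_l(\mathcal P_{i-1}Z)(x_l,a_l)$. The pairs and the kernel are not random, so

$$\mathbb EZ(X_i)\le2d\,\sup_x\mathbb EZ(x).\tag{5}$$

For $i=1$, (5) holds by independence.

*The dyadic recursion.* Bisect $I_0=\{t,\dots,t+m-1\}$ repeatedly until only single stages remain. For a resulting interval $J$, define

$$p(J)\triangleq\min\{\max J+|J|-1,\ T+1\},\qquad Y_J\triangleq\mathbb E\sum_{s\in J,\ s\le T}g_s^{p(J)}(X_s,A_s),$$

where the trajectory is that of Algorithm 1. For a single stage, $Y_J=0$.

Let $q(J)$ be the value of $p$ at the parent of $J$, with $q(I_0)=T+1$. Let $\zeta_J=\mathbb EZ(X_{\min J})$, where $Z$ is defined with the interval $J$ and the indices $p(J),q(J)$. If $\max J>T$, then $p(J)=q(J)=T+1$, and we put $\zeta_J=0$. In every case,

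$$\mathbb E\sum_{s\in J,\ s\le T}g_s^{q(J)}(X_s,A_s)\le\tfrac43Y_J+\zeta_J .$$

The left sides for two siblings add up to $Y$ of their parent. The left side for $I_0$ is the contribution of the plan to $\mathcal L$. This contribution is therefore at most

$$\sum_{\nu\ge0}\Big(\frac43\Big)^{\nu}\sum_{J:\,|J|=m2^{-\nu}}\zeta_J .\tag{6}$$

*The top level.* For $I_0$, the errors sum to at most $\Delta$. The terminal error has $k-j+1=H-m+1\ge H/2$. The damped sum in Lemma 3 is thus at most

$$\tfrac43\varepsilon H^{3/4}+\delta(H/2)^{-1/4}\le2\Delta H^{-1/4}.$$

Lemma 3 and (5) give $\zeta_{I_0}\le cd^2\psi(H,\Delta)$. The same calculation with $I=\{t\}$, $p=t$ and $q=T+1$ proves (2), since $g^t_t(x,\hat a)=0$.

*The lower levels.* Let $|J|=\ell=m2^{-\nu}$ with $\nu\ge1$. There are at most $2\ell$ indices $k$ with $p(J)\le k<q(J)$, and each has $k-\max J+1\ge\ell$. None carries the terminal error, because $k\le t+2m-3<t+H-1$.

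Lemma 3 therefore applies with $B=2\vartheta\Delta\ge2\ell\varepsilon$, where $\vartheta=\ell/H\le2^{-\nu}$. The function $\vartheta^{3/2}(1+\log(1/\vartheta))$ is increasing on $(0,1]$, so

$$\psi(\ell,2\vartheta\Delta)\le4\vartheta^{3/2}\big(1+\log(1/\vartheta)\big)\psi(H,\Delta)\le4(1+\nu)2^{-3\nu/2}\psi(H,\Delta).$$

There are $2^\nu$ intervals at this level. By (5), the sum (6) is at most

$$c\,d^2\,\psi(H,\Delta)\sum_{\nu\ge0}(1+\nu)\Big(\frac{4}{3\sqrt2}\Big)^\nu .$$

The series converges because $4/3<\sqrt2$. Adding over the $\lceil T/m\rceil$ plans proves (1). ∎

## 4 Optimality of the Planning Horizon

We now show that the exponents in Theorem 1 are attained on MDPs with two states.

A *controller with lookahead $H$* is any randomized rule whose action at time $t$ depends only on the following information: its own history, the true rewards of earlier stages, all the functions $\bar V_s$, and the model of the stages up to $t+H-1$. Its computation is unrestricted. Taking $H\ge T$ gives it the entire model.

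**Theorem 2.** *The following bounds hold on deterministic MDPs with two states, two actions, $d=2$ and $R=\sqrt2$. The instances satisfy Assumptions 1–3 and are $(\delta,\varepsilon)$-accurate.*

*(a) Let $\delta>0$, $0\le\varepsilon\le\delta$, $h=\min\{H,\lceil\delta/\varepsilon\rceil\}$ and $T>h$, where $\delta/0=\infty$. For every controller with lookahead $H$, there is an instance with*

$$\mathcal L\ge c\,\frac{T\delta}{h}\min\Big\{1,\frac{\delta}{\sigma\sqrt h}\Big\}.$$

*(b) Let $\delta,\varepsilon\ge0$, $\Delta=\delta+\varepsilon H$ and $T>H$. For Algorithm 1 with lookahead $H$ and any admissible stride, there is an instance with*

$$\mathcal L\ge c\,\frac{T\Delta}{H}\min\Big\{1,\frac{\Delta}{\sigma\sqrt H}\Big\}.$$

*There is also an instance on which its first decision loses at least $c\Delta\min\{1,\Delta/(\sigma\sqrt H)\}$ in expectation.*

*Proof.* Divide time into episodes of length $L$, the last of which may be incomplete. States and actions both take values in $\{1,2\}$. Define the *lane* to be the action at the first stage of an episode, and the state at every other stage. The next state equals the lane, and $\phi_s$ is the indicator vector of the lane. Assumption 1 then holds with $R=\sqrt2$.

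In each complete episode, lane 1 receives a total base reward $bB$, which we call the bonus. The signs $b\in\{\pm1\}$ of different episodes are independent and uniform. All other base rewards are zero. The planner has the exact kernels, and APPROX is the identity.

At the start of a complete episode,

$$Q^*(x,1)-Q^*(x,2)=W+bB,\qquad W\sim N(0,2\sigma^2L),$$

where $W$ is determined by $\xi$. Suppose that the sign $b$ of this episode is independent of the pair formed by $\xi$ and the chosen action. Given $|W|\le B/2$, the action is then wrong with probability $1/2$, and a wrong action costs at least $B/2$. Averaged over the signs, the episode loses at least

$$\frac B4\,\mathbb P(|W|\le B/2)\ge cB\min\Big\{1,\frac B{\sigma\sqrt L}\Big\}.\tag{7}$$

If $T\ge L$, there are at least $T/(2L)$ complete episodes. Some fixed choice of signs attains the average total loss, and some choice attains the average loss of the first decision. It remains to hide the sign.

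For (a), take $B=\delta$ and let $\bar V$ be the optimal value function of the task without bonuses. As a function of the state, $V^*_s-\bar V_s$ has range at most $\delta$. There are two cases.

- If $h=H$, take $L=H+1$, pay the bonus at the last stage of the episode, and let the model be exact. The bonus lies beyond the lookahead of the decision.
- If $h<H$, take $L=h$ and pay the bonus in $L$ equal parts. Omit these parts from the model. Each has size $\delta/h\le\varepsilon$.

In both cases, the information available at the decision does not involve $b$. So (7) proves (a).

For (b), assume that $\Delta>0$. If $\varepsilon H\le\delta$, the first construction applies and $\delta\ge\Delta/2$. Otherwise take $L=m\lfloor H/m\rfloor\in(H/2,H]$ and $B=\varepsilon L\ge\Delta/4$. Pay the bonus in $L$ equal parts, omit them from the model, and let $\bar V=V^*$. Each episode starts at a planning time and ends before that plan's terminal time. The plan therefore does not involve $b$, and (7) proves (b). ∎

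**Corollary 1.** *Let $\delta,\varepsilon,H,h,T$ be as in Theorem 2(a). Run Algorithm 1 with lookahead $h$ and the largest admissible stride. Under Assumptions 1–3 and $(\delta,\varepsilon)$-accuracy,*

$$\mathcal L\le c\,\frac{T\delta}{h}\min\Big\{1,\ \frac{d^2R\,\delta}{\sigma\sqrt h}\log\Big(e+\frac{\sigma\sqrt h}{R\delta}\Big)\Big\}.$$

*On instances with $d$ and $R$ bounded by constants (at least $2$ and $\sqrt2$), this is minimax optimal among controllers with lookahead $H$, up to the logarithm.*

*Proof.* We have $m>h/4$, $\lceil T/m\rceil\le8T/h$ and $\delta\le\delta+\varepsilon h\le3\delta$. Apply (1) and compare with Theorem 2(a). ∎

Suppose that the entire model is available and $T>\lceil\delta/\varepsilon\rceil$. In the setting of the corollary, the minimax loss then has order

$$T\varepsilon\min\{1,\sqrt{\delta\varepsilon}/\sigma\},$$

up to a logarithm. Thus a terminal value with $\delta\gg\varepsilon$ still improves on the rate $T\varepsilon$, as long as $\delta\varepsilon\ll\sigma^2$. In that regime, Theorem 2(b) shows that horizons much shorter or much longer than $\delta/\varepsilon$ have a larger worst-case loss. Truncation is then useful even when computation is free.

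These conclusions agree qualitatively with the experiments of (Farahmand et al. 2016), but they do not model those experiments. There, the route also affects the dynamics, and it need not perturb the rewards in every feature direction.

Two gaps remain. For stride $m=1$, the fixed-state bound (2) is tight for fixed $d$ and $R$, up to the logarithm, when $\Delta\le\sigma\sqrt H$. However, our cumulative upper and lower bounds for that stride differ by a factor of $H$. We have also not optimized the dependence on $d$, the logarithm, or the universal constant, which is large.
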